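# The Price of Improving a Density Estimate on a Given Set of Densities

Claude

*Autonomous unpublished manuscript*

**Summary.** A density estimate $g_n$ is to be replaced by an estimate $f_n$ that does better on a target class $\boldsymbol T$. The *price* of the replacement is the largest increase in expected $L_1$ error over all densities. We show that, for every $n$, every estimate that is symmetric in the data is admissible, so that no improvement of it is free. For the kernel estimate in $\mathbb R^d$ with smoothing factor $h$, we determine what a given price buys at a smooth target. A price of smaller order than $n^{-1/2}h^{-d/4}$ buys nothing. Any price of larger order removes the whole stochastic error. The bias, however, is conserved: each unit removed at the target reappears as a unit of error at another density. An explicit estimate attains this trade-off, with a bound on its price that holds for finite $n$ and for data-based smoothing factors.

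*AMS subject classifications:* 62G07, 62C15, 62G20.

*Key words:* Density estimation, kernel estimate, admissibility, superefficiency, model selection, $L_1$ error.

## 1. Problem statement

A statistician who relies on a nonparametric density estimate $g_n$ often suspects that the data come from a small class $\boldsymbol T$, for which a much better estimate $t_n$ is available. DEVROYE (1989) showed how to act on the suspicion. His halo rule returns $t_n$ if $\int|t_n-g_n|<q_n$, and $g_n$ otherwise. Under suitable conditions, its expected $L_1$ error is asymptotic to that of $t_n$ at each density in $\boldsymbol T$, and to that of $g_n$ at every other density. In this sense the improvement is free.

These limits are taken at a fixed density. For a given $n$, the guarantee covering all densities is only that the error grows by at most $q_n$, and $q_n$ exceeds the entire error of $g_n$ on $\boldsymbol T$. We ask how much of this loss is unavoidable when any estimate $f_n$ may replace the halo rule.

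The first answer concerns arbitrary estimates. If $g_n$ is symmetric in the data, and $f_n$ is at least as good at every density, then $f_n=g_n$. The admissible estimates are therefore exactly the symmetric ones.

The second answer is quantitative. Let $g_n$ be the kernel estimate, let $t$ be a smooth positive target density, and let $B_n$ be the $L_1$ norm of the bias at $t$. Allow the expected error to increase by at most $\varepsilon_n$ at every density, and put $\tau_n=n^{-1/2}h^{-d/4}$.

- If $\varepsilon_n/\tau_n\to0$, then at $t$ the new estimate must agree with the kernel estimate to first order.
- If $\varepsilon_n/\tau_n\to\infty$, then the smallest attainable error at $t$ is $(B_n-\varepsilon_n)_+$ to first order.

On the line, with $h\asymp n^{-1/5}$, the error is of order $n^{-2/5}$ and the threshold is $n^{-9/20}$. The stochastic error can thus be removed at a negligible price, whereas the price of a parametric rate is the bias, with constant one.

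The problem has a long history. Other ways of joining parametric and nonparametric estimates were proposed by OLKIN and SPIEGELMAN (1987), HJORT and GLAD (1995), and MAZO and PORTIER (2018). The aim of doing well on a submodel, subject to a bound on the risk elsewhere, goes back to HODGES and LEHMANN (1952) and BICKEL (1984). LEEB and PÖTSCHER (2008) show how much fixed-parameter asymptotics can conceal. Nonparametric superefficiency has been studied by BROWN and LOW (1996), BROWN, LOW and ZHAO (1997), and CAI and LOW (2005), for squared error and with a minimax risk as the benchmark. Our benchmark is the whole risk function of $g_n$. CLINE (1988) characterized admissibility for squared error within the class of kernel estimates.

For squared error and bounded densities, aggregation gives leading constant one with a remainder of parametric order (RIGOLLET and TSYBAKOV, 2007). In $L_1$ one can come within a factor 3 of the better of two candidates (DEVROYE and LUGOSI, 2001), or within the optimal factor 2 if other outputs are allowed (CHAN et al., 2014; BOUSQUET, KANE and MORAN, 2019). These factors refer to the worst pair of candidates. They do not tell us what must be lost against a particular estimate.

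Our basic tool is an exact formula for the price. It is proved with rapidly oscillating densities, a device familiar from DEVROYE (1983), from the lower bounds just cited, and from the calculus of variations (YOUNG, 1969). The lower bound at the scale $\tau_n$ combines this formula with two classical ideas: the information inequality approach to admissibility (HODGES and LEHMANN, 1951; see DERUMIGNY and SCHMIDT-HIEBER, 2023, for related bias–variance bounds), and the random signs of nonparametric testing (INGSTER and SUSLINA, 2003). For the upper bound we adapt to kernels a statistic introduced for discrete distributions by DIAKONIKOLAS et al. (2021); see also CANONNE and SUN (2022). Its mean is an energy distance (SZÉKELY and RIZZO, 2013). The concentration of the $L_1$ error (DEVROYE, 1988) remains essential. Indeed, $\tau_n$ is the geometric mean of the stochastic error and of its fluctuation bound $n^{-1/2}$.

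All estimates in this paper are themselves densities. We do not determine the trade-off when $\varepsilon_n/\tau_n$ has a finite positive limit.

## 2. Definitions

The observations $X_1,\dots,X_n$ are independent, with density $f$ on $\mathbb R^d$. We write $\|\cdot\|$ for the $L_1$ norm and $\wedge$ for the minimum. An **estimate** is a measurable function $g_n(x)=g_n(x;X_1,\dots,X_n,U)$ that is a density in $x$, where $U$ is an independent randomizer. Its risk, and the **price** of replacing it by $f_n$, are
$$R(g_n,f)=\mathsf E_f\|g_n-f\|,\qquad \Delta=\Delta(f_n,g_n)=\sup_f\,\{R(f_n,f)-R(g_n,f)\}.$$
The supremum is over all densities. Since the risk is $(n+1)$-Lipschitz in $f$, any dense class, such as the finite normal mixtures, gives the same value.

Let $\bar g_n$ be the average of $g_n$ over $U$ and over all permutations of the data. We call $g_n$ **symmetric** if $g_n=\bar g_n$ almost everywhere. It is **admissible** if no estimate has a risk that is nowhere larger and somewhere smaller.

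The kernel $K$ is a bounded density vanishing outside the unit ball, $K_h(x)=h^{-d}K(x/h)$, and $g_{n,h}(x)=n^{-1}\sum_iK_h(x-X_i)$. In asymptotic statements, unless we say otherwise, $g_n=g_{n,h}$ with deterministic $h\asymp n^{-\alpha}$, where $0<\alpha d<1$. We put
$$\sigma_n=(nh^d)^{-1/2},\qquad \tau_n=n^{-1/2}h^{-d/4},\qquad B_n(t)=\|K_h*t-t\|.$$
A density $t$ is **regular** if it is positive and continuously differentiable, has finite moments of all orders, and satisfies $|\nabla\log t(x)|\le C(1+|x|)^C$ for some $C$. Finite normal mixtures are regular. A class is **uniformly regular** if $C$ and each absolute moment are bounded over the class.

We now define the proposed estimate. Let $n\ge3$ and $m=\lfloor n/3\rfloor$. Let $g_n=g_{n,H}$, where $H$ is any data-based smoothing factor with values in a given set of $M$ numbers. Let $t_n$ be any estimate, and let $t_m$ be an estimate computed from the first $m$ observations.

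For each of the $M$ values $h$, let $G,G'$ be the kernel estimates computed from the second and third blocks of $m$ observations. Let $Y,Y'$ be the kernel estimates computed from two independent simulated samples of size $m$ from $t_m$. Put
$$Z_h=\|G-Y\|+\|G'-Y'\|-\|G-G'\|-\|Y-Y'\|.$$
For a density $s$ and $z\ge0$, with $\kappa=\|K\|_\infty/(mh^d)$ and $\nu=K_h*s$, define
$$\rho_h(s,z)=6\int(\nu\wedge\kappa)+8\Big(z\int(\nu\wedge\sqrt{\kappa\nu})\Big)^{1/2}+8z .$$
Given $v,r>0$, we **accept** the target estimate if
$$\|t_n-t_m\|\le2v,\qquad Z_H\le3v,\qquad \rho_H(t_m,3v)\le r .$$
The **budgeted halo estimate** with budget $\beta\ge0$ is $f_n=g_n$ upon rejection, and
$$f_n=K_H*t_n+\Big(1\wedge\frac{\beta}{\|t_n-K_H*t_n\|}\Big)(t_n-K_H*t_n)$$
upon acceptance. It starts from the smoothed target estimate and moves toward $t_n$ as far as the budget allows.

We use the inequality of McDIARMID (1989) in the following form. If $Z$ is a function of independent variables, and changing the $i$-th one changes $Z$ by at most $c_i$, then each tail of $Z-\mathsf EZ$ at $u>0$ is at most $\exp(-2u^2/\sum c_i^2)$.

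## 3. The main theorems

For estimates $f_n,g_n$, a density $\mu$ and a level $a\ge0$, put
$$D_\mu(x,a)=\mathsf E_\mu(g_n(x)\wedge a)-\mathsf E_\mu(f_n(x)\wedge a),\qquad \Gamma_\mu(x)=\mathsf E_\mu g_n(x)-\mathsf E_\mu f_n(x).$$
The function $D_\mu(x,\cdot)$ is 1-Lipschitz and vanishes at 0. For almost every $x$ it is bounded and tends to $\Gamma_\mu(x)$ at infinity. Also $\int\Gamma_\mu=0$. The value at $\mu(x)$ of its least concave majorant is
$$D^*_\mu(x)=\sup\{pD_\mu(x,a)+(1-p)D_\mu(x,b):\ a,b\ge0,\ 0\le p\le1,\ pa+(1-p)b=\mu(x)\}.$$

**Lemma 1. The basic identity.** *Let $f_n$ and $g_n$ be arbitrary estimates.*

A. *If $a,b\ge0$ are integrable functions, $0\le p\le1$ is measurable, and $\mu=pa+(1-p)b$ is a density, then*
$$\Delta\ge2\int\big[p(x)D_\mu(x,a(x))+(1-p(x))D_\mu(x,b(x))\big]\,dx .$$

B. *We have $\Delta=2\sup_\mu\int D^*_\mu$. In particular, for every density $\mu$,*
$$\int\sup_{a>0}\Big(1\wedge\frac{\mu(x)}a\Big)D_\mu(x,a)_+\,dx\le\frac\Delta2. \tag{1}$$

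**Proof.** For densities, $\|g-f\|=2-2\int g\wedge f$. Hence
$$R(f_n,f)-R(g_n,f)=2\int D_f(x,f(x))\,dx. \tag{2}$$
Let $A_l$ be the set of $x$ for which the fractional part of $l$ times the first coordinate of $x$ is less than $p(x)$. As $l\to\infty$, $\int\psi I_{A_l}\to\int\psi p$ for every integrable $\psi$. For simple $p$ this is the Riemann–Lebesgue lemma for periodic functions, and a general $p$ is uniformly approximated from both sides by simple functions. Sums of product functions are dense in $L_1$. Thus every $(n+1)$-fold tensor product of factors $I_{A_l}$ and $1-I_{A_l}$ converges, in the same sense, to the corresponding product of factors $p$ and $1-p$.

Put $\varphi_l=aI_{A_l}+b(1-I_{A_l})$. The quantity
$$\int\prod_{i=1}^n\varphi_l(x_i)\ \mathsf E_U\big(g_n(x;x_1,\dots,x_n,U)\wedge\varphi_l(x)\big)\,dx\,dx_1\cdots dx_n$$
is a sum of $2^{n+1}$ integrals of such tensor products against fixed integrable functions. It therefore converges to
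$$\int\big[p\,\mathsf E_\mu(g_n\wedge a)+(1-p)\,\mathsf E_\mu(g_n\wedge b)\big].$$
As $\int\varphi_l\to1$, the limit is unchanged when $\varphi_l$ is normalized to be a density. The same holds with $f_n$ in place of $g_n$, and (2) gives A.

By (2), $\Delta\le2\sup_\mu\int D^*_\mu$. Conversely, by continuity it suffices in the definition of $D^*_\mu(x)$ to take $a=q\mu(x)$ and $b=q'\mu(x)$, with rational $0\le q\le1<q'$. Enumerate these pairs, choose at each $x$ the best of the first $j$, apply A, and let $j\to\infty$. Monotone convergence gives the identity.

Finally, $D^*_\mu(x)\ge(\mu(x)/a)D_\mu(x,a)$ for $a>\mu(x)$, by taking $b=0$. For $0\le a\le\mu(x)$ we have $D^*_\mu(x)\ge D_\mu(x,a)$, by letting $b\to\infty$; in particular $D^*_\mu\ge0$ almost everywhere. This proves (1). ■

**Theorem 1. Admissibility.** *Fix $n$ and $d$, and suppose that $R(f_n,f)\le R(g_n,f)$ for all densities $f$. Then $\bar f_n=\bar g_n$ almost everywhere. If $g_n$ is symmetric, then $f_n=g_n$ almost everywhere. An estimate is admissible if and only if it is symmetric.*

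**Proof.** Let $\mu$ be a positive density. By (1), for almost every $x$,
$$\mathsf E_\mu(g_n(x)\wedge a)\le\mathsf E_\mu(f_n(x)\wedge a)\quad\text{for all }a\ge0. \tag{3}$$
Thus $\Gamma_\mu\le0$. Since $\int\Gamma_\mu=0$, we get $\Gamma_\mu=0$ almost everywhere.

For a rectangle $A$, the bounded symmetric statistic $\psi=\int_A(\bar f_n-\bar g_n)$ consequently has mean zero under every positive density, and by continuity under every density. Take $\mu$ proportional to $\sum_{i=1}^n\lambda_iI_{A_i}$, with bounded rectangles $A_i$ and $\lambda_i>0$. We obtain a polynomial in the $\lambda_i$ that vanishes identically. Its coefficient of $\lambda_1\cdots\lambda_n$ is $n!\int_{A_1\times\dots\times A_n}\psi$. Hence $\psi=0$ almost everywhere. Letting $A$ run through the rational rectangles gives $\bar f_n=\bar g_n$.

Suppose that $g_n$ is symmetric, and fix a positive $\mu$. For almost every $x$, $g_n(x)$ is then the conditional expectation of $f_n(x)$ given the unordered sample. Integrating (3) against $e^{-a}da$ gives $\mathsf E_\mu e^{-f_n(x)}\le\mathsf E_\mu e^{-g_n(x)}$. Strict convexity in Jensen's inequality forces $f_n(x)=g_n(x)$ almost surely. In particular, $g_n$ is admissible.

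For any $g_n$, Jensen's inequality gives $R(\bar g_n,\cdot)\le R(g_n,\cdot)$. If $g_n$ is admissible, the two risks are equal. The preceding paragraph, applied to the symmetric estimate $\bar g_n$, then gives $g_n=\bar g_n$. ■

The theorem covers every kernel estimate with a nonnegative kernel and a symmetric rule for the smoothing factor, however poor that rule may be. Its proof shows that an estimate which is never worse than $g_n$ has the same mean as $g_n$. To quantify this, put
$$W_\eta(\mu)=\mathsf E_\mu\int(|g_n-\mu|-\eta\mu)_+ .$$
This is the part of the error in excess of a relative error $\eta$. For the kernel estimate at a regular density, it is negligible compared with the risk (Lemma 2 in the appendix).

**Theorem 2. Conservation of bias.** *For all estimates $f_n,g_n$, all densities $\mu$ and all $0<\eta<1$,*
$$(1-\eta)\,\|\mathsf E_\mu f_n-\mathsf E_\mu g_n\|\le(1+\eta)\Delta+2W_\eta(\mu). \tag{4}$$
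*Consequently,*
$$R(f_n,\mu)+\frac{1+\eta}{1-\eta}\,\Delta\ \ge\ \|\mathsf E_\mu g_n-\mu\|-\frac{2W_\eta(\mu)}{1-\eta}. \tag{5}$$
*Both inequalities remain true if the supremum defining $\Delta$ is restricted to densities with $f\le3\mu$ and $\|f-\mu\|\le2\eta$.*

**Proof.** Apply Lemma 1A with $p=1/(1+\eta)$. On $A=\{\Gamma_\mu>0\}$ take $a=(1+\eta)\mu$ and $b=0$. Off $A$ take $a=(1-\eta)\mu$ and $b=2\mu$.

Put $w_\pm=\mathsf E_\mu(\pm(g_n-\mu)-\eta\mu)_+$. At every level at least $(1+\eta)\mu$ we have $D_\mu\ge\Gamma_\mu-w_+$. At the level $(1-\eta)\mu$ we have $D_\mu\ge-w_-$. Therefore
$$\frac{(1+\eta)\Delta}2\ge\int_A(\Gamma_\mu-w_+)+\int_{A^c}\big(\eta(\Gamma_\mu-w_+)-w_-\big)\ge\frac{1-\eta}2\|\Gamma_\mu\|-W_\eta(\mu).$$
This is (4), and (5) follows from $R(f_n,\mu)\ge\|\mathsf E_\mu f_n-\mu\|$. The functions $\varphi_l$ in the proof of Lemma 1 satisfy $\varphi_l\le2\mu$ and $\|\varphi_l-\mu\|\to2\eta/(1+\eta)$, which gives the last assertion. ■

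We turn to upper bounds. The next theorem assumes nothing about $f$, about $t_n$, or about how $H$ is chosen among its $M$ values.

**Theorem 3. The budgeted halo estimate.** *Suppose that $v^2\ge32\log(eM)/m$.*

A. *The price satisfies $\Delta(f_n,g_n)\le\beta+2r$.*

B. *For every density $f$, the target estimate is accepted and $\|t_n-f\|\le v$, except on an event of probability at most*
$$\mathsf P(\|t_m-f\|>v)+\mathsf P(\|t_n-f\|>v)+\mathsf P(2\rho_H(f,3v)>r)+Me^{-mv^2/32}.$$

**Proof.** Put $z_h=\mathsf E(Z_h\mid t_m)$. Lemma 3 in the appendix states that
$$0\le z_h\le2\|f-t_m\|,\qquad \|K_h*(f-t_m)\|\le\rho_h(t_m,z_h). \tag{6}$$
Given $t_m$, the statistic $Z_h$ is a function of $4m$ independent variables, each of which changes it by at most $4/m$. Each tail of $Z_h-z_h$ is thus at most $e^{-mu^2/32}$. The same bound holds for the centered error $\|g_{n,h}-f\|-R(g_{n,h},f)$, and $R(g_{n,h},f)\ge\|K_h*f-f\|$. Hence both
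$$N=\max_h(z_h-Z_h)_+\quad\text{and}\quad N'=\max_h\big(\|K_h*f-f\|-\|g_{n,h}-f\|\big)_+$$
have tails bounded by $Me^{-mu^2/32}$. Their second moments are at most $32\log(eM)/m$, so their means are at most $v$.

If $r<24v$, we never accept, and A is trivial. Otherwise, upon acceptance, (6) gives
$$\|K_H*(f-t_m)\|\le\rho_H(t_m,3v+N)\le r\Big(1+\frac N{3v}\Big). \tag{7}$$
Pass from $f_n$ to $f$ through $K_H*t_n$, $K_H*t_m$ and $K_H*f$. The triangle inequality yields
$$\|f_n-f\|\le\beta+2v+r\Big(1+\frac N{3v}\Big)+\|g_n-f\|+N'.$$
This also holds upon rejection. Taking expectations gives $\Delta\le\beta+3v+4r/3\le\beta+2r$.

For B, suppose that $t_m$ and $t_n$ are within $v$ of $f$. The first acceptance condition holds. By (6), the second holds unless $Z_h-z_h>v$ for some $h$. Both integrals in $\rho_h(s,z)$ are 1-Lipschitz in $s$, so that
$$\rho_h(t_m,3v)\le\rho_h(f,3v)+(6+8\sqrt3)v\le2\rho_h(f,3v).$$
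This takes care of the third condition. ■

**Theorem 4. What a given price buys.** *Let $t$ be regular, let $\alpha d<2/3$, and put*
$$Q_n(\varepsilon)=\inf\{R(f_n,t):\ \Delta(f_n,g_n)\le\varepsilon\},\qquad \varepsilon\ge0,$$
*where the infimum is over all estimates.*

A. *If $\Delta(f_n,g_n)=o(\tau_n)$, then $\mathsf E_t\|f_n-g_n\|=o(\sigma_n)$. Hence $Q_n(\varepsilon_n)\sim R(g_n,t)$ whenever $\varepsilon_n=o(\tau_n)$.*

B. *If $\varepsilon_n/\tau_n\to\infty$, then*
$$Q_n(\varepsilon_n)=(B_n(t)-\varepsilon_n)_++o(R(g_n,t)),$$
*and a budgeted halo estimate attains this value.*

**The conditions of Theorem 4.** The tails of $t$ contribute terms of order $n^\gamma\sigma_n^2$, for arbitrarily small $\gamma>0$. The condition $\alpha d<2/3$ makes them $o(\tau_n)$. It admits the usual choice $\alpha=1/(d+4)$ for $d\le7$. Theorem 5 below does not need it.

**Proof of Theorem 4.** Part A is proved in Section 6.4. For B, recall from Lemma 2 that $R(g_n,t)\asymp B_n(t)+\sigma_n$. The lower bound is trivial when $\varepsilon_n\ge B_n(t)$. Otherwise, (5) and Lemma 2A give, for fixed $\eta$,
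$$Q_n(\varepsilon_n)\ge B_n(t)-\varepsilon_n-\frac{2\eta}{1-\eta}B_n(t)-o(\sigma_n),$$
and $\eta$ is arbitrarily small.

For the upper bound take $t_n=t_m=t$, $M=1$ and $v=u_n/\sqrt n$, where $u_n\to\infty$ so slowly that $u_n\tau_n=o(\varepsilon_n\wedge\sigma_n)$. Put $r=2\rho_h(t,3v)$, which is $O(u_n\tau_n)$ by Lemma 2B, and $\beta=\varepsilon_n-2r$. By Theorem 3, $\Delta\le\varepsilon_n$, and the rejection probability $p_n$ under $t$ tends to zero. Upon acceptance the error is $(B_n(t)-\beta)_+$. Rejection contributes at most
$$p_nR(g_n,t)+\mathsf E_t\big|\|g_n-t\|-R(g_n,t)\big|\le p_nR(g_n,t)+O(n^{-1/2})=o(R(g_n,t)).\qquad■$$

We can now give the exact price of the improvement sought by the halo rule.

**Theorem 5. The price of a target class.** *Let $\boldsymbol T$ be uniformly regular, put $B_n(\boldsymbol T)=\sup_{t\in\boldsymbol T}B_n(t)$, and assume that $\sigma_n=O(B_n(\boldsymbol T))$.*

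A. *If $\sup_{t\in\boldsymbol T}R(f_n,t)=o(B_n(\boldsymbol T))$, then $\Delta(f_n,g_n)\ge(1-o(1))B_n(\boldsymbol T)$.*

B. *Let $t_n$ be any sequence of estimates, and let $v_n\sqrt n\to\infty$ and $v_n=o(B_n(\boldsymbol T))$. There is a budgeted halo estimate with $\Delta(f_n,g_n)\le(1+o(1))B_n(\boldsymbol T)$ such that, for all large $n$ and all $t\in\boldsymbol T$,*
$$\mathsf P_t(f_n\ne t_n)\le\mathsf P_t(\|t_m-t\|>v_n)+\mathsf P_t(\|t_n-t\|>v_n)+e^{-mv_n^2/32}.$$
*If moreover $t_m\in\boldsymbol T$, and $f$ is at positive distance from $\boldsymbol T$, then $\mathsf P_f(f_n\ne g_n)\le e^{-mv_n^2/32}$ for all large $n$.*

**Proof.** Part A follows from (5) and Lemma 2A. For B take $v=v_n$, $\beta=B_n(\boldsymbol T)+2v$ and $r=2\sup_{t\in\boldsymbol T}\rho_h(t,3v)$. By Lemma 2B, $r=o(B_n(\boldsymbol T))$. If $\|t_n-t\|\le v$, then $\|K_h*t_n-t_n\|\le\beta$, so that acceptance gives $f_n=t_n$. Theorem 3 yields the first two claims.

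Uniform regularity bounds $\int|\nabla t|$, whence $B_n(\boldsymbol T)=O(h)$. In the last claim, therefore,
$$\|K_h*(f-t_m)\|\ge\|f-t_m\|-B_n(f)-B_n(\boldsymbol T)$$
is bounded away from zero for large $n$. Since $r\to0$, (7) shows that acceptance requires $N>v$. ■

The class $\boldsymbol T$ need not be parametric. Nor is the loss confined to densities at which the kernel estimate is poor anyway, as the next result shows.

**Corollary. Asymptotic optimality is never uniform.** *Let $K$ be even, let $\alpha=1/(d+4)$, and let $t$ be regular with continuous integrable second derivatives. If $R(f_n,t)=o(R(g_n,t))$, then*
$$\liminf_{n\to\infty}\ \sup_f\frac{R(f_n,f)}{R(g_n,f)}>1 .$$

**Proof.** Put $\nu=K_h*t$. Here $h^2\asymp\sigma_n$, and $(\nu-t)/h^2$ has a nonzero limit in $L_1$. Thus $R(g_n,t)=O(\sigma_n)$, and $B_n(t)\ge c\sigma_n$ for some $c>0$. With $\eta=L\sigma_n$,
$$W_\eta(t)\le\int(|\nu-t|-\eta t/2)_++\int\mathsf E_t(|g_n-\nu|-\eta t/2)_+ .$$
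Divide by $\sigma_n$, and let first $n$ and then $L$ tend to infinity. The first term vanishes by the $L_1$ convergence. On a fixed ball, the second integrand is at most $\operatorname{Var}g_n/(2\eta t)=O(\sigma_n/L)$, and Lemma 2C controls the complement of the ball. Hence $W_\eta(t)\le c\sigma_n/8$ for a fixed large $L$ and all large $n$.

The restricted form of (5) now provides a density $f$ with $\|f-t\|\le2\eta$ and $R(f_n,f)-R(g_n,f)\ge c\sigma_n/2$. Maximal coupling of the observations gives $R(g_n,f)\le R(g_n,t)+2\|f-t\|=O(\sigma_n)$. ■

## 4. Example: Exponentially small risk at one density

DEVROYE (1989, Section 4) showed that the risk at one density can be made almost exponentially small by widening the halo. We determine the price of each such rate.

**Theorem 6.** *Let $t$ be regular, $\alpha d<2/3$, and $4\log n\le a_n\le n$. Then*
$$\inf\{\Delta(f_n,g_n):\ R(f_n,t)\le e^{-a_n}\}\ \asymp\ B_n(t)+\tau_na_n^{1/4}+\sqrt{a_n/n}.$$
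*If the last two terms are $o(B_n(t))$, the infimum is asymptotic to $B_n(t)$.*

**Proof.** Use Theorem 3 with $t_n=t_m=t$, $v^2=32(a_n+1)/m$, $r=2\rho_h(t,3v)$ and $\beta=B_n(t)$. The risk at $t$ is at most $2e^{-a_n-1}$. By Lemma 2B, the price is at most $B_n(t)+O(\tau_na_n^{1/4}+\sqrt{a_n/n})$.

Conversely, let $R(f_n,t)\le e^{-a_n}$. By (5) and Lemma 2A,
$$\Delta\ge(1-o(1))B_n(t)-o(\tau_n). \tag{8}$$
Take the densities $f_\theta$ of Lemma 4, with $\ell$ large and $\delta=c_1\max(\tau_na_n^{1/4},\sqrt{a_n/n})$. If $c_1$ is small, their average likelihood ratio $\bar L$ satisfies $\mathsf E_t\bar L^2\le e^{a_n/2}$. Since $\|f_n-t\|\le2$, the Cauchy–Schwarz inequality gives
$$\mathsf E_t\big(\bar L\,\|f_n-t\|\big)\le\sqrt2\,e^{-a_n/4}\le\sqrt2/n.$$
For some $\mu=f_\theta$ we thus have $\|\mathsf E_\mu f_n-t\|\le\sqrt2/n$. On the other hand, $\|\mathsf E_\mu g_n-t\|\ge c\delta-B_n(t)$ by Lemma 4C. Inequality (4) with $\eta=1/2$, together with Lemma 2A, gives $c\delta-B_n(t)\le3\Delta+o(\tau_n)$. Combine this with (8). ■

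For a normal target on the line, with even $K$ and $h\asymp n^{-1/5}$, the risk $e^{-a_n}$ has the same first-order price as the risk $n^{-1/2}$, as long as $a_n=o(n^{1/5})$.

## 5. A case study: The normal family

Let $d=1$, let $\boldsymbol T$ be the class of all normal densities, and let $K(x)=\frac34(1-x^2)_+$. Let $t_n$ be the normal density with the sample mean and the sample standard deviation $\hat s$. Following DEVROYE (1989, Section 5), we use the data-based smoothing factor $c\hat sn^{-1/5}$, with $c>0$ fixed. Let $H$ be the nearest point to it in $\{j/n^2:1\le j\le n^3\}$, and put
$$g_n=g_{n,H},\qquad C_0=\frac{c^2}{10}\sqrt{\frac8{\pi e}} .$$

**Theorem 7. The normal class.**

A. *If $R(f_n,t)=o(n^{-2/5})$ for even one normal density $t$, then $\Delta(f_n,g_n)\ge(C_0-o(1))n^{-2/5}$.*

B. *There is a budgeted halo estimate with $\Delta(f_n,g_n)\le(C_0+o(1))n^{-2/5}$ and $R(f_n,t)=R(t_n,t)+o(1/n)$ for every normal density $t$.*

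**Proof.** For the standard normal density $\phi$, as $u\to0$,
$$\|K_u*\phi-\phi\|\sim\frac{u^2}{10}\int|\phi''|=\frac{u^2}{10}\sqrt{\frac8{\pi e}}.$$
Let $t$ have standard deviation $s_0$, and put $h=cs_0n^{-1/5}$. Then $B_n(t)\sim C_0n^{-2/5}$. Since $K$ is even and unimodal, $\|K_H-K_h\|\le2|H/h-1|$, so that $\mathsf E_t\|g_{n,H}-g_{n,h}\|=O(n^{-1/2})$. Replacing $h$ by $H$ therefore changes both the bias and $W_\eta(t)$ by $O(n^{-1/2})$. Part A follows from (5) and Lemma 2A.

For B take $M=n^3$ and
$$v=\frac{\log n}{\sqrt n},\qquad r=n^{-9/20}\log n,\qquad \beta=\sup\{\|K_u*\phi-\phi\|:\ 0<u\le cn^{-1/5}+1/n\}.$$
Theorem 3A bounds the price as claimed. By the usual normal and chi-square tail bounds, with probability $1-o(1/n)$ both $t_m$ and $t_n$ are within $v$ of $t$, and $\hat s/s_0\in[1/2,2]$. On that event, for large $n$, we have $\|K_H*t_n-t_n\|\le\beta$. Also $\rho_H(t,3v)=O(n^{-9/20}\sqrt{\log n})$ by Lemma 2B. Theorem 3B gives $\mathsf P_t(f_n\ne t_n)=o(1/n)$. ■

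For comparison, the halo radius that results from Lemma 5 of DEVROYE (1989), which is also the bound available there on the price, is asymptotic to
$$\big(C_0+\sqrt{3/5}\,(8\pi)^{1/4}c^{-1/2}\big)n^{-2/5}.$$
At the minimizing $c$, this is five times the optimal price.

## 6. Appendix: Auxiliary results and the proof of Theorem 4A

We abbreviate $\sigma=\sigma_n$ and $\tau=\tau_n$. The positive constants $c,C$ may change from line to line.

### 6.1. The kernel estimate at a regular density

Under any density $\mu$, $g_n(x)$ is a sum of independent terms in $[0,\|K\|_\infty\sigma^2]$. Hence
$$\operatorname{Var}_\mu g_n(x)\le\|K\|_\infty\,\sigma^2\,K_h*\mu(x). \tag{9}$$
On a fixed ball, and uniformly over $\mu\le2t$, its fourth central moment is therefore $O(\sigma^4)$.

**Lemma 2.** *Let $t$ be regular, and fix $0<\eta<1$ and $\gamma>0$.*

A. *$W_\eta(\mu)=O(n^\gamma\sigma^2)$, uniformly over densities with $|\mu-t|\le\eta t/8$.*

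B. *$\rho_h(t,z)=O(n^\gamma\sigma^2+\sqrt{z\sigma}+z)$, uniformly in $z\ge0$.*

C. *$R(g_n,t)\asymp B_n(t)+\sigma$. For each $\varepsilon>0$ there is a ball $I$ such that $\int_{I^c}\mathsf E_t|g_n-K_h*t|\le\varepsilon\sigma$ for all large $n$.*

*Parts A and B hold uniformly over a uniformly regular class, and over $h$ within a fixed factor of $n^{-\alpha}$.*

**Proof.** Let $L$ be a positive power of $n$, so small that $L^d\le n^\gamma$ and $h\sup_{|x|\le L+1}|\nabla\log t(x)|\to0$. For large $n$ we have $|K_h*\mu-\mu|\le\eta\mu/2$ on $\{|x|\le L\}$. There, by (9) and the inequality $(y-b)_+\le y^2/(4b)$,
$$\mathsf E_\mu(|g_n-\mu|-\eta\mu)_+\le\frac{\operatorname{Var}_\mu g_n}{2\eta\mu}\le\frac{\|K\|_\infty\sigma^2}\eta .$$
Outside this ball the left side is at most $K_h*\mu+\mu$, whose integral there is $O(1/n)$ by the moment condition. This proves A.

Put $\nu=K_h*t$. Since $\kappa\asymp\sigma^2$, the same splitting gives $\int(\nu\wedge\kappa)=O(n^\gamma\sigma^2)$. For every measurable set $A$,
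$$\Big(\int_A\sqrt\nu\Big)^2\le\int(1+|x|)^{d+1}\nu\ \int_A(1+|x|)^{-d-1},$$
and the first factor is bounded. This gives B. With (9), it also gives the upper bound and the second assertion in C.

On a fixed ball, $\operatorname{Var}_tg_n(x)\sim\sigma^2t(x)\int K^2$ uniformly. The fourth moment bound and Hölder's inequality give $\mathsf E_t|g_n-\nu|\ge c\sigma$ there. Finally, $\mathsf E_t|g_n-t|\ge\max(|\nu-t|,\frac12\mathsf E_t|g_n-\nu|)$ at every point. ■

### 6.2. The mean of the test statistic

**Lemma 3.** *Let $G,G'$ be based on samples of size $m$ from $f$, and $Y,Y'$ on samples of size $m$ from $s$, all independent. Then $z=\mathsf EZ_h$ satisfies*
$$0\le z\le2\|f-s\|,\qquad\|K_h*(f-s)\|\le\rho_h(s,z).$$

**Proof.** Put $J_x(y)=\mathsf P(Y(x)>y)-\mathsf P(G(x)>y)$. Writing $|a-b|=\int(I_{a>y}-I_{b>y})^2dy$, we obtain
$$z=\int\mathcal E(x)\,dx,\qquad\mathcal E(x)=2\int J_x(y)^2\,dy.$$
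Under any coupling, $\mathcal E(x)\le2\int|J_x|\le2\mathsf E|G(x)-Y(x)|$. Maximal coupling of the observations gives $\mathsf E\|G-Y\|\le\|f-s\|$, which proves the first claim.

Fix $x$, put $\nu=K_h*s(x)$, and suppose that $\delta=\nu-K_h*f(x)>0$. Let $V$ be either $Y(x)-\mathsf EY(x)$ or $G(x)-\mathsf EG(x)$. It is a sum of independent centered terms bounded by $\kappa$, and $\mathsf EV^2\le\kappa\nu$.

Put $L=\sqrt{\kappa\nu}+\delta$ and $\chi=\arctan$, so that $|\chi'''|\le2$. Replace the terms of $V$ by their negatives, one at a time. Their first two moments are unchanged, so Taylor's formula gives
$$2|\mathsf E\chi(V/L)|=|\mathsf E\chi(V/L)-\mathsf E\chi(-V/L)|\le\frac{2\kappa\cdot\kappa\nu}{3L^3}\le\frac{2\kappa}{3L}.$$
For $|u|\le\delta/2$, Jensen's inequality gives
$$\mathsf E\chi'\Big(\frac{V+u}L\Big)\ge\Big(1+\frac{\mathsf E(V+u)^2}{L^2}\Big)^{-1}\ge\frac12.$$
With $\psi(y)=L\chi((y-\nu+\delta/2)/L)$, it follows that $\mathsf E\psi(Y(x))\ge\delta/4-\kappa/3$ and $\mathsf E\psi(G(x))\le-\delta/4+\kappa/3$. Since $\int\psi'^2=\pi L/2$,
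$$\frac\delta2-\frac{2\kappa}3\le\int\psi'J_x\le\sqrt{L\mathcal E}\le\big(\mathcal E\sqrt{\kappa\nu}\big)^{1/2}+\frac\delta4+\mathcal E .$$
Use this when $\nu>\kappa$, and use $\delta\le\nu$ otherwise. In both cases,
$$\delta\le3(\nu\wedge\kappa)+4\big(\mathcal E\,(\nu\wedge\sqrt{\kappa\nu})\big)^{1/2}+4\mathcal E.$$
Now $\|K_h*(f-s)\|=2\int\delta_+$, and the Cauchy–Schwarz inequality completes the proof. ■

### 6.3. A family of perturbations

Fix a regular density $t$, a ball $I$ and an integer $\ell\ge3$. Tile $\mathbb R^d$ by cubes of side $h/\ell$. Divide the cubes into $\ell^{2d}$ classes, so that the centers in each class form a lattice of spacing $\ell h$.

Fix one class. Let $N_1,\dots,N_k$ be its cubes that meet $I$, with centers $x_j$; thus $k\asymp h^{-d}$. The cubes $C_j$ of side $\ell h$ centered at the $x_j$ do not overlap. Put
$$\psi_j(y)=\Big(K\Big(\frac{x_j-y}h\Big)-c_j\Big)I_{C_j}(y),$$
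where $c_j$ is chosen so that $\int\psi_jt=0$. Uniformly in $j$, we have $c_j\to\ell^{-d}$, $|\psi_j|\le\|K\|_\infty$, and $w_j:=\int\psi_j^2t=O(h^d)$.

For $\theta\in\{-1,1\}^k$ and $0<\delta\le1/(16\|K\|_\infty)$, define
$$f_\theta=t\Big(1+\delta\sum_j\theta_j\psi_j\Big),\qquad L_\theta=\prod_{i=1}^n\frac{f_\theta(X_i)}{t(X_i)},$$
$$\bar L=2^{-k}\sum_\theta L_\theta,\qquad \Lambda_j=2^{-k}\sum_\theta\theta_jL_\theta .$$
Each $f_\theta$ is a density, and $|f_\theta-t|\le\|K\|_\infty\delta t\le t/16$.

**Lemma 4.** *The following hold for large $n$.*

A. *$\mathsf E_t\bar L^2\le\exp\big(C\min(\delta^4/\tau^4,\,n\delta^2)\big)$.*

B. *If $\delta=o(\tau)$, then uniformly in $j$ and $x\in N_j$,*
$$\mathsf E_t\Big(g_n(x)-K_h*t(x)-\frac{\sigma^2}\delta\Lambda_j\Big)^2\le(\omega_\ell+o(1))\,\sigma^2,$$
*where $\omega_\ell$ does not depend on $n$ and tends to zero as $\ell\to\infty$.*

C. *If $\ell$ is large enough, then $\|K_h*(f_\theta-t)\|\ge c\delta$ for all $\theta$.*

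**Proof.** We have $\mathsf E_tL_\theta L_{\theta'}=(1+\delta^2\sum_j\theta_j\theta_j'w_j)^n$. Let $V=\sum_j\epsilon_jw_j$, with independent uniform signs $\epsilon_j$. Then
$$\mathsf E_t\bar L^2=\mathsf E(1+\delta^2V)^n\le\prod_j\cosh(n\delta^2w_j).$$
Part A follows, because $\sum w_j=O(1)$ and $n^2\sum w_j^2=O(\tau^{-4})$.

Similarly, $\mathsf E_t\Lambda_j^2=\mathsf E\,\epsilon_j(1+\delta^2V)^n$. All moments $\mathsf E\,\epsilon_jV^i$ are nonnegative. Comparing the binomial and exponential series, and using $\sinh y\le ye^{y^2/2}$ for $y\ge0$, we get for $\delta=o(\tau)$
$$\mathsf E_t\Lambda_j^2\le\sinh(n\delta^2w_j)\prod_{i\ne j}\cosh(n\delta^2w_i)\le n\delta^2w_j(1+o(1)).$$
Let $S_j=\sum_i\psi_j(X_i)$. Then $\mathsf E_tS_j^2=nw_j$ and $\mathsf E_t\Lambda_jS_j=n\delta w_j$. Hence
$$\mathsf E_t(\Lambda_j-\delta S_j)^2=o(n\delta^2w_j)=o(\delta^2/\sigma^2).$$
Furthermore, for $x\in N_j$,
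$$\begin{aligned}\mathsf E_t\big(g_n(x)-K_h*t(x)-\sigma^2S_j\big)^2&\le n\sigma^4\int\Big(K\Big(\frac{x-y}h\Big)-\psi_j(y)\Big)^2t(y)\,dy\\&\le C_1\sigma^2\Big(\sup_{|u|\le\sqrt d/\ell}\int(K(\cdot+u)-K)^2+\ell^{-d}\Big)\end{aligned}$$
for large $n$, with $C_1$ independent of $\ell$. Continuity of translations in $L_2$ gives B.

For $x\in N_j$, the function $K_h(x-\cdot)$ vanishes outside $C_j$, and so
$$\theta_j\,K_h*(f_\theta-t)(x)=\delta\,t(x_j)\Big(\int K\Big(u+\frac{x-x_j}h\Big)K(u)\,du-\ell^{-d}+o(1)\Big).$$
For large $\ell$ and $n$, the last factor exceeds $\frac12\int K^2$. The total volume of the $N_j$ is bounded away from zero, and C follows. ■

### 6.4. The proof of Theorem 4A

We show that a truncated version of $f_n$ has essentially no more variance than $g_n$, and the same covariance with $g_n$ as $g_n$ itself. The two must then be close.

Assume that $\Delta=o(\tau)$. Let $\mathcal M_n$ be the set of densities with $|\mu-t|\le\|K\|_\infty\tau t$, and put $\bar D_\mu(x)=\sup_{0\le a\le2\mu(x)}D_\mu(x,a)$. By (1), by (4) with $\eta=1/2$, and by Lemma 2A,
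$$\sup_{\mu\in\mathcal M_n}\int\big(\bar D_\mu+|\Gamma_\mu|\big)=o(\tau). \tag{10}$$
We shall use the identities
$$\mathsf E_\mu(a-f_n)_+=\mathsf E_\mu(a-g_n)_++D_\mu(\cdot,a),\qquad \mathsf E_\mu(f_n-a)_+=\mathsf E_\mu(g_n-a)_++D_\mu(\cdot,a)-\Gamma_\mu. \tag{11}$$

*Step 1: Truncation.* Fix a ball $I$. Put $\nu=K_h*t$ and $\lambda=\sigma^2/\tau$. Then $\tau=o(\lambda)$, and $\lambda\to0$ because $\alpha d<2/3$. For large $n$ we thus have $0<\nu-\lambda<\nu+\lambda\le2\mu$ on $I$, for all $\mu\in\mathcal M_n$. Let $F(x)$ be the point of $[\nu(x)-\lambda,\nu(x)+\lambda]$ nearest to $f_n(x)$.

On $I$ we have $|\mathsf E_\mu g_n-\nu|=O(\tau)$, which is eventually below $\lambda/2$. The fourth moment bound gives
$$\mathsf E_\mu(|g_n-\nu|-\lambda)_+=O(\sigma^4/\lambda^3)=O(\tau h^{d/2}).$$
By (11), $\mathsf E_\mu|f_n-F|$ exceeds the left side by at most $2\bar D_\mu+|\Gamma_\mu|$. In view of (10),
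$$\zeta_n:=\sup_{\mu\in\mathcal M_n}\int_I\Big(\mathsf E_\mu|f_n-F|+|\mathsf E_\mu(F-g_n)|\Big)=o(\tau). \tag{12}$$

*Step 2: The variance.* Fix $x\in I$. Let $\Psi(y)=(y-\nu)^2$ for $|y-\nu|\le\lambda$, and extend $\Psi$ linearly with a continuous derivative. Then $(F-\nu)^2\le\Psi(f_n)$ and $\Psi(g_n)\le(g_n-\nu)^2$. Moreover,
$$\Psi(y)=\text{const}+2\lambda y+2\int_{\nu-\lambda}^{\nu+\lambda}(a-y)_+\,da.$$
By (11), $\mathsf E_t\Psi(f_n)-\mathsf E_t\Psi(g_n)\le2\lambda|\Gamma_t|+4\lambda\bar D_t$. Since $\lambda\tau=\sigma^2$, (10) yields
$$\int_I\mathsf E_t(F-\nu)^2\le\int_I\mathsf E_t(g_n-\nu)^2+o(\sigma^2). \tag{13}$$
In particular, $\int_I\mathsf E_t(F-g_n)^2=O(\sigma^2)$.

*Step 3: The covariance.* Choose $\delta>0$ with $\zeta_n=o(\delta)$ and $\delta=o(\tau)$. Fix $\ell$ and one class of cubes as in Section 6.3. For large $n$, all the $f_\theta$ belong to $\mathcal M_n$. By (12),
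$$\Big|\sum_j\int_{N_j\cap I}\mathsf E_t\big[\Lambda_j(F-g_n)\big]\Big|=\Big|2^{-k}\sum_\theta\sum_j\theta_j\int_{N_j\cap I}\mathsf E_{f_\theta}(F-g_n)\Big|\le\zeta_n .$$
Multiply by $\sigma^2/\delta$ and add over the $\ell^{2d}$ classes. Lemma 4B, the Cauchy–Schwarz inequality and Step 2 give
$$\Big|\int_I\mathsf E_t\big[(g_n-\nu)(F-g_n)\big]\Big|\le\ell^{2d}\sigma^2\frac{\zeta_n}\delta+C\sigma^2\sqrt{\omega_\ell+o(1)},$$
where $C$ does not depend on $\ell$. Letting first $n$ and then $\ell$ tend to infinity shows that the left side is $o(\sigma^2)$. Now
$$(F-g_n)^2=(F-\nu)^2-(g_n-\nu)^2-2(g_n-\nu)(F-g_n).$$
By (13), $\int_I\mathsf E_t(F-g_n)^2=o(\sigma^2)$. Together with (12), this gives
$$\int_I\mathsf E_t|f_n-g_n|=o(\sigma)\quad\text{for every ball }I. \tag{14}$$

*Step 4: The tails.* By (11) and the Lipschitz property of $D_t$,
$$\mathsf E_t|f_n-\nu|=\mathsf E_t|g_n-\nu|+2D_t(\cdot,\nu)-\Gamma_t\le\mathsf E_t|g_n-\nu|+2\bar D_t+2(\nu-2t)_++|\Gamma_t| .$$
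Jensen's inequality gives $\int(\nu-2t)_+\le W_{1/2}(t)=o(\tau)$. Therefore
$$\int_{I^c}\mathsf E_t|f_n-g_n|\le2\int_{I^c}\mathsf E_t|g_n-\nu|+o(\tau).$$
By Lemma 2C, the right side is an arbitrarily small multiple of $\sigma$ when $I$ is large. With (14), we conclude that $\mathsf E_t\|f_n-g_n\|=o(\sigma)$. Since $R(g_n,t)\ge c\sigma$, the assertion about $Q_n$ follows. ■
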